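\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\ipm}[1]{\|#1\|_{\beta}}

\title{On the Error Rates of Generative Adversarial Models for Low Intrinsic Data Dimension: An Elementary Proof}
\author{Claude}
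\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty and Bartlett showed that Generative Adversarial Networks (GANs) with ReLU generators and $\beta$-H\"older discriminators learn a distribution from $n$ samples at the rate $n^{-\beta/s}$, for every $s$ above its upper Wasserstein dimension. They also proved a companion theorem for Bidirectional GANs (BiGANs). In this paper, we give a short proof of both theorems, with the same assumptions, estimators and bounds on network size. The only result we import is the bounded differences inequality. In particular, we use no entropy integrals, no metric entropy of H\"older classes and no pseudo-dimension bounds. The main observation is that, by Jensen's inequality, replacing the latent distribution with a sample can only increase a generator's expected distance from the target. The sampling bias therefore has to be estimated only at the true generator, where the generated points are a sample from the target itself. Additionally, this removes the ambient dimension from the exponent in the number of latent samples that a GAN needs, which answers a question of Chakraborty and Bartlett.
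\end{abstract}

\section{Introduction}
Generative Adversarial Networks (GANs) \citep{goodfellow} estimate a distribution by pushing latent noise through a network, which is trained until no discriminator can tell its output from the data. Bidirectional GANs (BiGANs) \citep{donahue} learn an encoder back to the latent space at the same time. Both are used on data with very many coordinates, so a useful error rate should be governed by an intrinsic dimension of the data.

Several works have studied such rates. \citet{liang} developed oracle inequalities and nonparametric rates for GANs, while \citet{liu} bounded the error of BiGANs in terms of the ambient dimension. \citet{huang} obtained rates for GANs in terms of the Minkowski dimension of the support. \citet{cb} replaced this with the upper Wasserstein dimension of \citet{weed}, which discounts regions of small mass, and covered both models. Their two main results, Theorems 16 and 17 in the arXiv numbering that we follow, are the subject of this paper.

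We know of no proof of these theorems other than the original one, which has many components. To control the empirical measure, it builds a hierarchy of partitions adapted to the target, with an exceptional set at each level, and applies an entropy integral at each level. To approximate the generator, it combines local product networks through a partition of unity. To control the latent sample, it combines pseudo-dimension bounds for vector-valued networks, the Kolmogorov--Tikhomirov entropy bound and another entropy integral. The Minkowski case in \citet{huang} also rests on entropy integrals and pseudo-dimension, as does the recent account of GANs by \citet{jiao}.

\paragraph{Contributions}
We prove both theorems in full from the following ingredients.
\begin{itemize}
\item A one-sided error decomposition for GANs (Lemma~\ref{oracle}) removes the need for a uniform law of large numbers over discriminators composed with generators. It also gives a sufficient number of latent samples whose exponent is free of the ambient dimension.
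\item The empirical measure is controlled on the ordinary dyadic grid, by a variance bound and the Cauchy--Schwarz inequality (Theorem~\ref{empirical}). Covers at different scales never have to be made compatible.
\item The network approximation uses two one-dimensional linear interpolations and a single polynomial (Theorem~\ref{approx}). It serves for generators, decoders and encoders, under any input distribution.
\item One concentration bound (Lemma~\ref{conc}) handles all the remaining stochastic terms in both models.
\end{itemize}
Most of the individual devices are known, and we credit them where they appear.

\paragraph{Organization}
Section~\ref{background} fixes the notation and the estimators. Section~\ref{intrinsic} recalls the intrinsic dimensions and states the rate for the empirical measure. Section~\ref{analyses} presents the assumptions, the main results and the steps of the proof, and Section~\ref{conclusion} concludes. Complete proofs are in the appendices.

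\section{Background}\label{background}
\paragraph{Notations}
For a vector $x$, $|x|$ is its $\ell_\infty$-norm, and balls are open balls in this norm. For a multi-index $\bk$, $|\bk|$ is the sum of its entries. We write $\vee$ and $\wedge$ for maximum and minimum, $\sigma(x)=x\vee0$ for the ReLU, and $F_\sharp\gamma$ for the image of a measure $\gamma$ under $F$. The empirical measure of $n$ independent draws from $\gamma$ is $\hat\gamma_n$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that do not depend on the sample sizes or on the scale parameters $j,h,\delta,\eta,\epsilon$. Throughout, $\beta>0$ is fixed and
\[ b=\beta\wedge1. \]

\begin{defn}[Neural networks]
A ReLU network of depth $L$ is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_1$, with $A_i:\R^{N_{i-1}}\to\R^{N_i}$ affine. Its number of weights is $\sum_iN_iN_{i-1}$, zero entries included. Its parameters are the entries of its matrices and biases. The class $\RN(L,W,B,R)$ consists of the networks of depth at most $L$, with at most $W$ weights and all parameters in $[-B,B]$, whose output is bounded by $R$ everywhere.
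\end{defn}

\begin{defn}[H\"older functions]
The class $\cH^\alpha(\R^p,\R^q,R)$ consists of the maps $f:\R^p\to\R^q$ with
\[
\sum_{i=1}^q\bigg(\sum_{|\bk|\le\lfloor\alpha\rfloor}\|\partial^{\bk}f_i\|_\infty+\sum_{|\bk|=\lfloor\alpha\rfloor}\sup_{x\ne y}\frac{|\partial^{\bk}f_i(x)-\partial^{\bk}f_i(y)|}{|x-y|^{\alpha-\lfloor\alpha\rfloor}}\bigg)\le R.
\]
\end{defn}
Let $P_yf$ be the Taylor polynomial of degree $\lfloor\alpha\rfloor$ of such an $f$ at $y$. Taylor's theorem gives
\begin{equation}\label{taylor}
|f(x)-f(y)|\lesssim|x-y|^{\alpha\wedge1},\qquad |f(x)-P_yf(x)|\lesssim|x-y|^\alpha,
\end{equation}
with constants depending only on $p,\alpha,R$. The proofs are unchanged if the H\"older quotient uses another norm, or if $\lfloor\alpha\rfloor$ is read as the largest integer strictly below $\alpha$.

For distributions $\gamma,\gamma'$ on $\R^p$, the H\"older integral probability metric is
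\[
\ipm{\gamma-\gamma'}=\sup\Big\{\Big|\int f\,d(\gamma-\gamma')\Big|:f\in\cH^\beta(\R^p,\R,1)\Big\}\le2.
\]
By \eqref{taylor} and the concavity of $x\mapsto x^b$, any two maps $F,F'$ satisfy
\begin{equation}\label{push}
\ipm{F_\sharp\gamma-F'_\sharp\gamma}\lesssim\|F-F'\|_{L^1(\gamma)}^b.
\end{equation}

\subsection{Generative Adversarial Networks (GANs)}
Let $\mu$ be the target distribution on $[0,1]^d$ and let $\nu$ be an arbitrary latent distribution on $[0,1]^\ell$. A GAN fits a generator from a class $\cG$ to $n$ data points, using either $\nu$ itself or $m$ draws from it:
\[
\hat G_n\in\operatorname*{argmin}_{G\in\cG}\ipm{\hmu_n-G_\sharp\nu},\qquad
\hat G_{n,m}\in\operatorname*{argmin}_{G\in\cG}\ipm{\hmu_n-G_\sharp\hnu_m}.
\]
Here and below, any measurable choice of minimizer is allowed.

\subsection{Bidirectional GANs}
An encoder $E:\R^d\to\R^\ell$ and a decoder $D:\R^\ell\to\R^d$ define the following distributions on $\R^{d+\ell}$:
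\[
\pi_E=(\mathrm{id},E)_\sharp\mu,\quad\hat\pi_E=(\mathrm{id},E)_\sharp\hmu_n,\quad
\rho_D=(D,\mathrm{id})_\sharp\nu,\quad\hat\rho_D=(D,\mathrm{id})_\sharp\hnu_m.
\]
The risk of the pair is $\mathfrak R(D,E)=\ipm{\pi_E-\rho_D}$. Over a class $\cD\times\cE$, the estimator $(\hat D_n,\hat E_n)$ minimizes $\ipm{\hat\pi_E-\rho_D}$, and $(\hat D_{n,m},\hat E_{n,m})$ minimizes $\ipm{\hat\pi_E-\hat\rho_D}$.

\section{Intrinsic Dimension of Data Distribution}\label{intrinsic}
Let $\cN_\epsilon(\gamma,\tau)$ be the least positive number of balls of radius $\epsilon$ whose union has $\gamma$-mass at least $1-\tau$. This is non-increasing in $\epsilon$ and in $\tau$. For $s>2\beta$, put $r(s)=s\beta/(s-2\beta)$, which is decreasing in $s$.

\begin{defn}[Entropic and upper Wasserstein dimensions \citep{cb,weed}]
\begin{align*}
\bar d_\alpha(\gamma)&=\limsup_{\epsilon\downarrow0}\frac{\log\cN_\epsilon(\gamma,\epsilon^\alpha)}{\log(1/\epsilon)},\\
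d^\ast_\beta(\gamma)&=\inf\Big\{s>2\beta:\limsup_{\epsilon\downarrow0}\frac{\log\cN_\epsilon(\gamma,\epsilon^{r(s)})}{\log(1/\epsilon)}\le s\Big\}.
\end{align*}
\end{defn}

We use the second definition in a non-asymptotic form. Call $s>2\beta$ \emph{admissible} for $\gamma$, with constant $A$, if
\[ \cN_\epsilon(\gamma,\epsilon^{r(s)})\le A\epsilon^{-s}\quad\text{for all }\epsilon\in(0,1]. \]

\begin{lem}\label{adm}
\begin{enumerate}
\item[(a)] Every $s>d^\ast_\beta(\gamma)$ is admissible for $\gamma$.
\item[(b)] If $\gamma$ is supported on $[-R,R]^p$, then every $s>2\beta$ with $s\ge p$ is admissible, with a constant depending only on $p,R$.
\item[(c)] If $\gamma$ is supported on $\R^d\times[-R,R]^\ell$ and $s$ is admissible for its first marginal with constant $A$, then $s+\ell$ is admissible for $\gamma$, with a constant depending only on $A,\ell,R$.
\end{enumerate}
\end{lem}

\begin{thm}\label{empirical}
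If $s$ is admissible with constant $A$ for a distribution $\gamma$ on $\R^p$, then $\E\ipm{\hat\gamma_n-\gamma}\le Cn^{-\beta/s}$ for all $n\ge1$, where $C$ depends only on $p,\beta,s,A$.
\end{thm}

With Lemma~\ref{adm}(a), this recovers Theorem 14 of \citet{cb}. Like theirs, our proof (Appendix~\ref{app_intrinsic}) telescopes Taylor polynomials across scales, in the tradition of \citet{dudley} and \citet{weed}. The saving comes from expanding every discriminator in one fixed family of functions and estimating term by term. This is the decomposition method of \citet{kloeckner}, who used wavelets for smooth test functions. The bound we use on each cube is the one used by \citet{fournier}.

\section{Theoretical Analyses}\label{analyses}
\subsection{Assumptions}
We work under the hypotheses of \citet{cb}. The first concerns the data, the second the GAN model, and the third the BiGAN model.
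\begin{description}
\item[A1.] The $n$ data points are independent draws from $\mu$, and $\mu([0,1]^d)=1$.
\item[A2.] We have $\mu=\tilde G_\sharp\nu$ for some $\tilde G\in\cH^{\alpha_g}(\R^\ell,\R^d,C_g)$.
\item[B1.] We have $\pi_{\tilde E}=\rho_{\tilde D}$ for some $\tilde E\in\cH^{\alpha_e}(\R^d,\R^\ell,C_e)$ and $\tilde D\in\cH^{\alpha_d}(\R^\ell,\R^d,C_d)$.
\end{description}

\subsection{Main Results}\label{main}
\begin{thm}[Error rate for GANs]\label{gan}
Assume A1 and A2, let $s>d^\ast_\beta(\mu)$, and put
\[ \kappa_0=2+\frac{\ell}{\alpha_gb},\qquad\kappa=\kappa_0\vee\frac d\beta. \]
There is a constant $c$, depending only on $d,\ell,\alpha_g,\beta,C_g$, such that the following hold for all $n,m\ge2$.
\begin{enumerate}
\item[(a)] For a class $\cG=\RN(L_g,W_g,B_g,2C_g)$ with $L_g\le c\log n$ and $W_g\le c\,n^{\frac{\beta\ell}{\alpha_gsb}}\log n$,
\[ \E\ipm{\mu-(\hat G_n)_\sharp\nu}\lesssim n^{-\beta/s}. \]
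\item[(b)] For a class $\cG=\RN(L_g,W_g,B_g,2C_g)$ with $L_g\le c\log m$ and $W_g\le c\,m^{\frac{\ell}{2\alpha_gb+\ell}}\log m$,
\begin{equation}\label{gan_m}
\E\ipm{\mu-(\hat G_{n,m})_\sharp\nu}\lesssim n^{-\beta/s}+\big(m^{-\beta/s}\wedge m^{-1/\kappa}\big)+m^{-1/\kappa_0}(\log m)^{3/2}.
\end{equation}
This is $O(n^{-\beta/s})$ if $m\ge\upsilon_n$, and also if $m\ge\upsilon_n'$, where
\[
\upsilon_n=\min\{k\ge2:(\log k)^2k^{-1/\kappa}\le n^{-\beta/s}\},\qquad
\upsilon_n'=n\vee\big(n^{\beta/s}(\log n)^{3/2}\big)^{\kappa_0}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[Error rate for BiGANs]\label{bigan}
Assume A1 and B1, let $s_1>\bar d_{\alpha_e}(\mu)$ and $s_2>d^\ast_\beta(\mu)$, and put
\[
\kappa_1=\Big(2+\frac{s_1}{\alpha_eb}\Big)\vee\frac{s_2+\ell}\beta,\qquad
\kappa_2=\Big(2+\frac{\ell}{\alpha_db}\Big)\vee\frac{d+\ell}\beta.
\]
There is a constant $c$, depending only on $d,\ell,\alpha_e,\alpha_d,\beta,C_e,C_d$, such that the following hold for all $n,m\ge2$, with a class $\cE=\RN(L_e,W_e,B_e,2C_e)$ satisfying $L_e\le c\log n$ and $W_e\le c\,n^{\frac{s_1}{2\alpha_eb+s_1}}\log n$.
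\begin{enumerate}
\item[(a)] For a class $\cD=\RN(L_d,W_d,B_d,2C_d)$ with $L_d\le c\log n$ and $W_d\le c\,n^{\frac{\beta\ell}{\alpha_db(s_2+\ell)}}\log n$,
\[ \E\,\mathfrak R(\hat D_n,\hat E_n)\lesssim n^{-1/\kappa_1}(\log n)^{3/2}. \]
\item[(b)] For a class $\cD=\RN(L_d,W_d,B_d,2C_d)$ with $L_d\le c\log m$ and $W_d\le c\,m^{\frac{\ell}{2\alpha_db+\ell}}\log m$,
\[ \E\,\mathfrak R(\hat D_{n,m},\hat E_{n,m})\lesssim n^{-1/\kappa_1}(\log n)^{3/2}+m^{-1/\kappa_2}(\log m)^{3/2}. \]
\end{enumerate}
\end{thm}

\paragraph{Comparison with the Original Statements}
Theorem 16 of \citet{cb} is Theorem~\ref{gan}(a) together with the case $m\ge\upsilon_n$ of (b). Their Theorem 17 is Theorem~\ref{bigan} with the logarithms raised to the power $2$ instead of $3/2$. We have corrected two slips in those statements. First, the integer $k=1$ must be excluded from the definition of $\upsilon_n$, since $\log1=0$. Second, their last BiGAN bound prints $d/\alpha_g$ where $\kappa_2$ has $\ell/\alpha_d$. The BiGAN model has no parameter $\alpha_g$, and their proof and their Corollary 18 both use $\ell/\alpha_d$.

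\paragraph{Scaling of $m$}
\citet{cb} ask whether the dependence of $\upsilon_n$ on $d$ can be reduced. The threshold $\upsilon_n'$ does not involve $d$, although the constant in the error bound still does. For example, when $\alpha_g=\beta=1$, the requirement $m\ge n^{(d\vee(2+\ell))/s}$ becomes $m\ge n^{1\vee((2+\ell)/s)}$, up to logarithms.

\subsection{Proof of the Main Results}
The proof has three steps, which are assembled in Appendix~\ref{app_main}.

\subsubsection{Error Decomposition}\label{sec_dec}
The usual decomposition for $\hat G_{n,m}$ contains the term $\sup_{G}\ipm{G_\sharp\hnu_m-G_\sharp\nu}$ \citep{liang,huang,cb}. Bounding it brings in the ambient dimension, because a general $G\in\cG$ need not respect the structure of $\mu$. Inequality \eqref{o2} below avoids this term. The other three inequalities are the usual ones.

\begin{lem}[Oracle inequalities]\label{oracle}
(a) Let $Y_G=\ipm{\mu-G_\sharp\hnu_m}$ and $\Delta=\sup_{G\in\cG}|Y_G-\E Y_G|$. For every $G\in\cG$,
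\begin{align}
\ipm{\mu-(\hat G_n)_\sharp\nu}&\le\ipm{\mu-G_\sharp\nu}+2\ipm{\hmu_n-\mu},\label{o1}\\
\ipm{\mu-(\hat G_{n,m})_\sharp\nu}&\le Y_G+2\ipm{\hmu_n-\mu}+\Delta.\label{o2}
\end{align}
(b) Let $U=\sup_{E\in\cE}\ipm{\hat\pi_E-\pi_E}$ and $V=\sup_{D\in\cD}\ipm{\hat\rho_D-\rho_D}$. For every $(D,E)\in\cD\times\cE$,
\[
\mathfrak R(\hat D_n,\hat E_n)\le\mathfrak R(D,E)+2U,\qquad
\mathfrak R(\hat D_{n,m},\hat E_{n,m})\le\mathfrak R(D,E)+2U+2V.
\]
\end{lem}

We apply \eqref{o2} with $G$ close to $\tilde G$. Since $\tilde G_\sharp\hnu_m$ is an empirical measure of $\mu$, Theorem~\ref{empirical} controls $Y_G$. The term $\Delta$ measures only fluctuations about the mean, and bounding it requires no information on the size of the discriminator class. The principle that the entropy of the model can govern a minimum distance estimator goes back to \citet{yatracos}. \citet{chae} and \citet{stephanovitch} use it for GANs by building a smaller discriminator class from the generators. Here the estimator is left as it is.

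\subsubsection{Bounding the Misspecification Error}\label{sec_mis}
All our network classes come from one family. For $h\in(0,1)$, $t>0$ and a sufficiently large constant $c_0$, let
\[
\cF(h,t,R)=\RN\big(c_0\log(2/h),\ c_0h^{-t}\log(2/h),\ (2/h)^{c_0},\ R\big).
\]

\begin{thm}\label{approx}
Let $f\in\cH^\alpha(\R^p,\R^q,R)$, and let $\gamma$ be a distribution on $[0,1]^p$ with
\begin{equation}\label{cover}
\cN_h(\gamma,h^\alpha)\le h^{-t}.
\end{equation}
Then some $g\in\cF(h,t,R)$ has $\|f-g\|_{L^1(\gamma)}\lesssim h^\alpha$. The implied constant and the required size of $c_0$ depend only on $p,q,\alpha,R$.
\end{thm}

Condition \eqref{cover} always holds for $t=p$, because $\lfloor1/(2h)\rfloor+1\le1/h$ balls cover $[0,1]$. For $t>\bar d_\alpha(\gamma)$, it holds for all small $h$ by definition.

The network finds the grid cell containing the input, looks up the Taylor coefficients of that cell, and evaluates one polynomial. This design, including the omission of thin strips between the cells, is that of \citet{lu}, and the polynomial is evaluated as in \citet{yarotsky}. For approximation on sets of low Minkowski dimension, see \citet{nakada} and \citet{nagler}. At the network sizes needed here, linear interpolation is enough for the first two stages, and a standard averaging over shifts of the grid makes the strips negligible for any $\gamma$.

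\subsubsection{Generalization Gap}\label{sec_gen}
\citet[Lemma 27]{cb} control the encoders by concentration and a union bound over a net. We use this standard argument for all three of $\Delta$, $U$ and $V$. Below, $\|\cdot\|_\infty$ is the supremum norm on the unit cube of the input space.

\begin{lem}\label{conc}
Let $m\ge2$, $\alpha,t>0$ and $h=m^{-1/(2\alpha b+t)}$. For each $g\in\cF(h,t,R)$, let $Y_g$ be a measurable function of the same $m$ independent random variables. Suppose that changing one variable changes $Y_g$ by at most $2/m$, and that $|Y_g-Y_{g'}|\lesssim\|g-g'\|_\infty^b$ with a deterministic constant. Then
\[
\E\sup_g|Y_g-\E Y_g|\lesssim h^{\alpha b}(\log m)^{3/2}=m^{-1/(2+t/(\alpha b))}(\log m)^{3/2}.
\]
\end{lem}

The families $\ipm{\mu-G_\sharp\hnu_m}$, $\ipm{\hat\rho_D-\rho_D}$ and (with $n$ in place of $m$) $\ipm{\hat\pi_E-\pi_E}$ satisfy both hypotheses. The first holds because discriminators are bounded by $1$. The second follows from the triangle inequality and \eqref{push}.

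\section{Discussions and Conclusion}\label{conclusion}
The intrinsic-dimension rates for GANs and BiGANs follow from a variance bound on dyadic cubes, a lookup network and the bounded differences inequality. For GANs, the argument also shows that the only empirical measures whose convergence matters are those of the target, which is why the ambient dimension leaves the exponent of $m$. For BiGANs, we have kept the two-sided decomposition, and $d$ remains in $\kappa_2$. As in the original theorems, the optimization is exact and the discriminators form a full H\"older ball. We have not revisited the separate results of \citet{cb} on interpolating generators and minimax lower bounds.

\appendix
\section*{Appendices}

\section{Proofs from Section \ref{intrinsic}}\label{app_intrinsic}
\subsection{Proof of Lemma~\ref{adm}}
\begin{proof}
(a) Some $s'<s$ belongs to the set defining $d^\ast_\beta(\gamma)$. Hence there is $\epsilon_0\in(0,1)$ such that $\cN_\epsilon(\gamma,\epsilon^{r(s)})\le\cN_\epsilon(\gamma,\epsilon^{r(s')})\le\epsilon^{-s}$ for $\epsilon\le\epsilon_0$. By monotonicity, $A=\epsilon_0^{-s}$ works for all $\epsilon\le1$.

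(b) The whole cube is covered by $O(\epsilon^{-p})$ balls.

(c) Take the product of a cover for the marginal with a cover of $[-R,R]^\ell$. It has $O(\epsilon^{-s-\ell})$ balls and misses mass at most $\epsilon^{r(s)}\le\epsilon^{r(s+\ell)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{empirical}}
\begin{proof}
For $j\ge0$, let $\cQ_j$ be the partition of $\R^p$ into the dyadic cubes $Q=x_Q+[0,2^{-j})^p$, $x_Q\in2^{-j}\mathbb Z^p$. For $Q\in\cQ_j$ and $|\bk|\le\lfloor\beta\rfloor$, define the local monomial
\[ u_{Q,\bk}(x)=\big(2^j(x-x_Q)\big)^{\bk}\,\mathbf 1_Q(x). \]
Given $f\in\cH^\beta(\R^p,\R,1)$, let $f_j$ equal $P_{x_Q}f$ on each $Q\in\cQ_j$, and let $f_{-1}=0$. By \eqref{taylor}, $f=\sum_{j\ge0}(f_j-f_{j-1})$ uniformly, and on each $Q\in\cQ_j$ the $j$-th term is a polynomial of degree at most $\lfloor\beta\rfloor$ bounded by $O(2^{-j\beta})$. Rescale $Q$ to the unit cube. Since all norms on polynomials of this degree are equivalent, the coefficients in the basis $(u_{Q,\bk})_{\bk}$ are $O(2^{-j\beta})$, uniformly in $f$ and $Q$. Therefore
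\[
\ipm{\hat\gamma_n-\gamma}\lesssim\sum_{j\ge0}2^{-j\beta}\sum_{Q\in\cQ_j}\sum_{\bk}\Big|\int u_{Q,\bk}\,d(\hat\gamma_n-\gamma)\Big|.
\]
As $0\le u_{Q,\bk}\le\mathbf 1_Q$, each integral has first absolute moment at most $2\gamma(Q)$ and second moment at most $\gamma(Q)/n$. Thus
\[
\E\ipm{\hat\gamma_n-\gamma}\lesssim\sum_{j\ge0}2^{-j\beta}T_j,\qquad
T_j=\sum_{Q\in\cQ_j}\Big(\gamma(Q)\wedge\sqrt{\gamma(Q)/n}\Big)\le1.
\]

For any $\epsilon\le2^{-j}$, admissibility gives at most $A\epsilon^{-s}$ balls of radius $\epsilon$ that miss mass at most $\epsilon^{r(s)}$. Each ball meets at most $3^p$ cubes of $\cQ_j$. Apply the Cauchy--Schwarz inequality to the cubes that meet a ball, and bound the other terms by their masses:
\[ T_j\le\sqrt{3^pA\epsilon^{-s}/n}+\epsilon^{r(s)}. \]
Take $\epsilon=2^{-j}\wedge n^{-(s-2\beta)/s^2}$. Then $\epsilon^{r(s)}\le n^{-\beta/s}$ and $\epsilon^{-s}/n=(2^{js}/n)\vee n^{-2\beta/s}$, so $T_j\lesssim n^{-\beta/s}+2^{js/2}n^{-1/2}$. Since $s>2\beta$, summing geometric series gives
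\[
\sum_{j\ge0}2^{-j\beta}T_j\lesssim n^{-\beta/s}+n^{-1/2}\sum_{2^j\le n^{1/s}}2^{j(s/2-\beta)}+\sum_{2^j>n^{1/s}}2^{-j\beta}\lesssim n^{-\beta/s}.\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec_dec}}
\begin{proof}[Proof of Lemma~\ref{oracle}]
If two objectives differ by at most $\delta$ everywhere, then a minimizer of one minimizes the other up to $2\delta$. With the triangle inequality, this gives \eqref{o1}, part (b), and
\begin{equation}\label{basic}
Y_{\hat G_{n,m}}\le Y_G+2\ipm{\hmu_n-\mu}.
\end{equation}
For each fixed $G'\in\cG$, Jensen's inequality gives
\[
\ipm{\mu-G'_\sharp\nu}=\sup_f\Big|\E\int f\,d(\mu-G'_\sharp\hnu_m)\Big|\le\E Y_{G'}.
\]
Hence $\ipm{\mu-G'_\sharp\nu}\le Y_{G'}+\Delta$ for all $G'\in\cG$ and every realization of the sample. Take $G'=\hat G_{n,m}$ and use \eqref{basic} to get \eqref{o2}.
\end{proof}

\section{Proofs from Section \ref{sec_mis}}
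We build networks in stages. The identity $y=\sigma(y)-\sigma(-y)$ carries a variable through a hidden layer with two extra units. We also use it to join consecutive stages, by one hidden layer that holds just the variables being handed over. The next lemma is due to \citet{yarotsky}, and we include its proof for completeness.

\begin{lem}\label{poly}
Fix a polynomial map and a bounded set of inputs. For each $\delta\in(0,1)$, a ReLU network of depth $O(\log(2/\delta))$, with widths and parameters $O(1)$, approximates the map within $\delta$ on that set.
\end{lem}
\begin{proof}
The tent map $\Lambda(x)=2\sigma(x)-4\sigma(x-1/2)$ sends $[0,1]$ to itself, and there $w(x)=x-x^2$ satisfies $4w=\Lambda+w\circ\Lambda$. Iterating,
\[ \Big|x^2-\Big(x-\sum_{j=1}^J4^{-j}\Lambda^{\circ j}(x)\Big)\Big|\le4^{-J}\qquad(0\le x\le1). \]
A network of depth $O(J)$, with bounded widths and parameters, computes the inner expression by storing the current iterate and the running total. Applying it to $(\sigma(y)+\sigma(-y))/H$ and multiplying by $H^2$ approximates $y^2$ on $[-H,H]$ within $H^24^{-J}$.

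Since $4xy=(x+y)^2-(x-y)^2$, the polynomial map is a finite composition of maps that are affine or square one coordinate. Choose $H$ to exceed the absolute values of all exact intermediate results by at least $1$, and replace each squaring by the network above. The exact maps are Lipschitz on the cube of radius $H$. By induction along the composition, once $J$ exceeds a constant, the computed values stay in that cube and within $O(4^{-J})$ of the exact ones. Thus some $J=O(\log(2/\delta))$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
For a shift $u\in[-h,0]$, consider the intervals
\[ I_k=[u+kh,\ u+(k+1-h^\alpha)h],\qquad k\in\mathbb Z, \]
and call their $p$-fold products \emph{cells}. If $u$ is uniformly distributed, a given real number misses all the $I_k$ with probability $h^\alpha$. By Fubini's theorem, we can fix $u$ so that the cells have total $\gamma$-mass at least $1-ph^\alpha$.

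Keep the cells that meet both $[0,1]^p$ and one of the balls given by \eqref{cover}. There are $K\le3^ph^{-t}$ of them, and the part $S$ of $[0,1]^p$ that they cover has $\gamma(S)\ge1-(p+1)h^\alpha$. If $K=0$, this forces $h^\alpha\ge1/(p+1)$ and $g=0$ works, so assume $K\ge1$. Each kept cell $I_{k_1}\times\dots\times I_{k_p}$ has $0\le k_i<M:=\lceil2/h\rceil$. Expand the Taylor polynomial of $f$ at its lower corner in the monomials $x^{\bk}$. The corner lies in $[-1,1]^p$, so the coefficients are $O(1)$.

Recall that the linear interpolant of finitely many values at knots $y_j\in\R$, extended by constants, has the form $v_0+\sum_jv_j\sigma(y-y_j)$, where $v_j$ is the change of slope at $y_j$. It is thus a network with one hidden unit per knot, also for vector values. We now build $g$ in four stages, carrying the input $x$ along.
\begin{enumerate}
\item \emph{Locate.} For $1\le i\le p$, let $\xi_i$ be the linear interpolant that takes the value $k_i$ at both endpoints of $I_{k_i}$, for every kept cell. It has at most $2K$ knots, all in $[-1,2]$, and slopes at most $Mh^{-1-\alpha}$. Compute
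\[ z(x)=\sum_{i=1}^pM^{i-1}\xi_i(x_i). \]
On each kept cell, $z$ is a constant integer in $[0,M^p)$, and distinct cells get distinct integers.
\item \emph{Look up.} Let $a=(a_{\bk})_{|\bk|\le\lfloor\alpha\rfloor}$ be the linear interpolant that sends the integer of each kept cell to its vector of Taylor coefficients. It has $K$ knots, with values and slopes $O(1)$. Compute $a(z(x))$.
\item \emph{Evaluate.} Apply Lemma~\ref{poly}, with $\delta=h^\alpha$, to the polynomial $(a,x)\mapsto\sum_{\bk}a_{\bk}x^{\bk}$. Neither this polynomial nor the bound on its inputs depends on $h$.
\item \emph{Clip.} Apply $y\mapsto\sigma(y+R)-\sigma(y-R)-R$ to each output coordinate. This gives $|g|\le R$ everywhere and does not increase the distance to $f$.
\end{enumerate}
By \eqref{taylor}, $|f-g|\lesssim h^\alpha$ on $S$, and $|f-g|\le2R$ elsewhere. Hence $\|f-g\|_{L^1(\gamma)}\lesssim h^\alpha$.

The depth is $O(\log(2/h))$. Two layers have width $O(K)$, and they are separated by the layer that hands over $(z,x)$. All other layers have bounded width. The number of weights, zeros included, is therefore $O(K+\log(2/h))$. Every parameter is bounded by a fixed power of $2/h$. So $g\in\cF(h,t,R)$ when $c_0$ is large enough.
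\end{proof}

\section{Proofs from Section \ref{sec_gen}}
We use the bounded differences inequality in its exponential form (\citealp{mcdiarmid}; see also \citealp[proof of Theorem 6.2]{blm}). If $Y$ is a function of $m$ independent variables, and changing any one of them changes $Y$ by at most $2/m$, then
\begin{equation}\label{bd}
\E e^{\theta(Y-\E Y)}\le e^{\theta^2/(2m)}\qquad\text{for all }\theta\in\R.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{conc}]
Write the class as $\RN(L,W,B,R)$ with $L,W$ integers, and put $\Gamma=2WB$. Each member has widths at most $W$ and at most $2W$ parameters, and there are at most $(W+1)^L$ architectures. On the unit cube, the output of layer $i$ is bounded by $\Gamma^i$. If two networks have the same architecture and their parameters differ by at most $\delta$, then the distance $e_i$ between their outputs at layer $i$ satisfies $e_0=0$ and $e_i\le\Gamma e_{i-1}+\delta\Gamma^i$. The two networks are thus within $L\Gamma^L\delta$ of each other.

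For each architecture, divide the parameter cube into boxes of side at most $\eta/(L\Gamma^L)$, where $\eta=m^{-1/(2b)}$. Pick one member of the class from each box that contains one. This gives an $\eta$-net $\cC$ with
\[ \log(2|\cC|)\lesssim WL\log(\Gamma/\eta)\lesssim h^{-t}(\log m)^3. \]
For $\theta>0$, Jensen's inequality and \eqref{bd} give
\[
\E\max_{g\in\cC}|Y_g-\E Y_g|\le\frac1\theta\log\sum_{g\in\cC}\sum_{\pm}\E e^{\pm\theta(Y_g-\E Y_g)}\le\frac{\log(2|\cC|)}\theta+\frac\theta{2m}.
\]
The best $\theta$ makes this $\sqrt{2\log(2|\cC|)/m}$. Passing from $\cC$ to the whole class adds $O(\eta^b)=O(m^{-1/2})$. The result follows since $m^{-1/2}\le\sqrt{h^{-t}/m}=h^{\alpha b}$.
\end{proof}

\section{Proofs of the Main Results (Section \ref{main})}\label{app_main}
The size bounds in both theorems follow by substituting the values of $h$ below into the definition of $\cF(h,t,R)$. Each $h$ is at least $n^{-1/(2\alpha b)}$ or $m^{-1/(2\alpha b)}$, for the relevant sample size and smoothness $\alpha$, so $c$ does not depend on $s,s_1,s_2$.

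\subsection{Proof of Theorem~\ref{gan}}
\begin{proof}
Take $\cG=\cF(h,\ell,2C_g)$. Theorem~\ref{approx} gives a non-random $G\in\cG$ with $\|\tilde G-G\|_{L^1(\nu)}\lesssim h^{\alpha_g}$. By Lemma~\ref{adm}(a) and Theorem~\ref{empirical}, $\E\ipm{\hmu_n-\mu}\lesssim n^{-\beta/s}$.

(a) Let $h=n^{-\beta/(\alpha_gsb)}$. By A2 and \eqref{push}, $\ipm{\mu-G_\sharp\nu}\lesssim h^{\alpha_gb}=n^{-\beta/s}$. Now apply \eqref{o1}.

(b) Let $h=m^{-1/(2\alpha_gb+\ell)}$, so that $h^{\alpha_gb}=m^{-1/\kappa_0}$. By A2, $\tilde G_\sharp\hnu_m$ is the empirical measure of $m$ independent draws from $\mu$. Both $s$ and $\beta\kappa$ are admissible for $\mu$, by Lemma~\ref{adm}(a) and (b). So \eqref{push}, Theorem~\ref{empirical} and Jensen's inequality give
\[
\E Y_G\lesssim\E\ipm{\mu-\tilde G_\sharp\hnu_m}+\E\|\tilde G-G\|_{L^1(\hnu_m)}^b\lesssim\big(m^{-\beta/s}\wedge m^{-1/\kappa}\big)+m^{-1/\kappa_0}.
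\]
Lemma~\ref{conc} gives $\E\Delta\lesssim m^{-1/\kappa_0}(\log m)^{3/2}$. Taking expectations in \eqref{o2} proves \eqref{gan_m}.

Let $\omega(m)$ be the sum of the last two terms of \eqref{gan_m}. On $[2,\infty)$ this function is continuous, positive and eventually decreasing, so $\omega(m)\lesssim\omega(x)$ whenever $m\ge x\ge2$. It remains to evaluate it at the two thresholds. As $\kappa\ge\kappa_0$, we have $\omega(\upsilon_n)\lesssim\upsilon_n^{-1/\kappa}(\log\upsilon_n)^2\le n^{-\beta/s}$. As $\upsilon_n'\ge n$ and $\log\upsilon_n'\lesssim\log n$, we also have $\omega(\upsilon_n')\lesssim n^{-\beta/s}$.
\end{proof}

\subsection{Proof of Theorem~\ref{bigan}}
\begin{proof}
Take $\cE=\cF(h_e,s_1,2C_e)$ with $h_e=n^{-1/(2\alpha_eb+s_1)}$, and $\cD=\cF(h_d,\ell,2C_d)$. The risk never exceeds $2$, so we may assume that $n$ is large enough to have $\cN_{h_e}(\mu,h_e^{\alpha_e})\le h_e^{-s_1}$. Apply Theorem~\ref{approx} to $\tilde E$ under $\mu$ and to $\tilde D$ under $\nu$. By B1 and \eqref{push}, the resulting pair $(D_0,E_0)\in\cD\times\cE$ satisfies
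\[
\mathfrak R(D_0,E_0)\le\ipm{\pi_{E_0}-\pi_{\tilde E}}+\ipm{\rho_{\tilde D}-\rho_{D_0}}\lesssim h_e^{\alpha_eb}+h_d^{\alpha_db}\le n^{-1/\kappa_1}+h_d^{\alpha_db}.
\]
By Lemma~\ref{adm}(a) and (c), $s_2+\ell$ is admissible for every $\pi_E$, $E\in\cE$, with a common constant. Since $\hat\pi_E$ is an empirical measure of $\pi_E$, Theorem~\ref{empirical} bounds the mean of $\ipm{\hat\pi_E-\pi_E}$ uniformly in $E$, and Lemma~\ref{conc} bounds the largest fluctuation. Thus
\[ \E U\lesssim n^{-\beta/(s_2+\ell)}+h_e^{\alpha_eb}(\log n)^{3/2}\lesssim n^{-1/\kappa_1}(\log n)^{3/2}. \]

(a) Let $h_d=n^{-\beta/(\alpha_db(s_2+\ell))}$, so that $h_d^{\alpha_db}\le n^{-1/\kappa_1}$, and apply Lemma~\ref{oracle}(b).

(b) Let $h_d=m^{-1/(2\alpha_db+\ell)}$, so that $h_d^{\alpha_db}\le m^{-1/\kappa_2}$. By Lemma~\ref{adm}(b), $\beta\kappa_2$ is admissible for every $\rho_D$, $D\in\cD$, with a common constant. Theorem~\ref{empirical} and Lemma~\ref{conc} now give
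\[ \E V\lesssim m^{-1/\kappa_2}+h_d^{\alpha_db}(\log m)^{3/2}\lesssim m^{-1/\kappa_2}(\log m)^{3/2}, \]
and Lemma~\ref{oracle}(b) completes the proof.
\end{proof}

\end{document}
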